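# CriticGate: Globally Optimal Safe Exploration with Deterministic Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration algorithms start from a safe policy and enlarge the set of policies they can certify. With deterministic policies their guarantees are usually local: the result is compared only with policies that this process can reach. We show that for neural network policies this restriction disappears after polynomial overparameterization. We work in the model of ActSafe, with kernel dynamics and Gaussian noise, and assume that the initial state is also noisy. Any two ReLU policies are then joined by a continuous path of deterministic, memoryless ReLU policies along which the reward and all costs stay close to a common convex combination of their endpoint values. The networks grow by a factor polynomial in the horizon, the dimensions, the number of constraints and the other problem parameters. As a result, $O(T^2/\Delta)$ expansions reach every policy of the original size with safety margin $\Delta$, and this count is optimal. We also show that pessimistic uncertainty sampling is safe in every episode and finds a globally near-optimal policy. Lower bounds show that both the overparameterization and the noise are necessary.

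## 1 Introduction

An agent that learns on a physical system must respect its constraints while it gathers data. The standard approach is to begin with a policy known to be safe and to certify further policies as uncertainty shrinks. ActSafe (As et al., 2025) made this approach usable with large policies by placing the uncertainty in a model of the dynamics. Its guarantee compares the learned policy with the best member of $\mathcal R^\epsilon_H(\mathcal S_0)$, the set reached from the seed after $H$ expansions.

That guarantee leaves open whether the constrained problem gets solved. The optimum need not belong to $\mathcal R^\epsilon_H(\mathcal S_0)$ for any $H$, and when it does, no bound on $H$ is given.

To see the difficulty, suppose the seed passes an obstacle on the left and the optimum passes it on the right. Averaging their actions steers into the obstacle, and so can tossing a coin at every step. Tossing one coin per episode works, but the agent must remember the outcome. A deterministic feed-forward policy has neither a coin nor a memory.

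We show that a larger network can do without both. The value functions of the two policies replace the memory, and the process noise replaces the coin.

**Contributions**

- We prove that any two ReLU policies are connected inside a polynomially larger class, with the reward and any number of costs interpolated simultaneously (Theorem 4.5). The key step is a fixed-point argument: a linear gate on value functions can reproduce the performance of any mixture of two policies.
- We show that the expansion operator of ActSafe reaches every policy of the smaller class with margin $\Delta$ in $O(T^2/\Delta)$ steps. This number does not depend on the dimension, the noise level or the kernel (Theorem 4.7).
- We give a learner that uses only deterministic networks, is safe in all episodes, and competes with the global constrained optimum of the smaller class (Theorem 4.8).
- We prove that the number of expansions is optimal up to a constant, that the network size must grow polynomially with the norm of the dynamics, and that noise cannot be dispensed with (Section 5).

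## 2 Related Works

**Local guarantees for safe exploration.** Optimality within a reachable set goes back to Sui et al. (2015). As et al. (2025) prove such a guarantee for model-based RL, with a sample complexity that grows with $H$. Prajapat et al. (2025), working with bounded noise and worst-case constraints, compare with the connected component of the safe set that contains the initially safe policies. They and Vignola et al. (2026) stop exploring when no certified policy is informative, and we adopt this stopping rule. Baumann et al. (2021) reach other components by interrupting experiments with a backup controller.

**Global guarantees through randomization.** Unrestricted randomized policies have a convex set of occupancy measures, which allows safe learning of the global optimum (e.g., Liu et al., 2021). For kernel dynamics, Wendl et al. (2026) prove convergence to an optimal policy. They use stochastic policies, track the accumulated cost, and assume a prior policy whose cost-to-go is at most that of the optimal policy in every state. We need only a seed with a margin in its expected total cost.

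**Geometry of policy classes.** Derman and Strauch (1966) replace a mixture by a randomized Markov policy built from occupancy ratios. In atomless models, Feinberg and Piunovskiy (2019) remove the randomization, in the tradition of Dvoretzky et al. (1951). These policies are merely measurable, with no bound on their complexity. Zeng et al. (2023) prove that superlevel sets are connected in finite MDPs, for stochastic policies and for networks whose width grows with the number of states. Paternain et al. (2019) bound the duality gap for classes that approximate every policy. Connectivity results in supervised learning (Freeman and Bruna, 2017; Kuditipudi et al., 2019) rely on a loss that is convex in the network's output, which fails in control. To our knowledge, ours is the first connectivity theorem for continuous-state RL with network size polynomial in the dimension and horizon.

**Ideas used in the proofs.** Following whichever policy has the larger value is the policy switching rule of Chang et al. (2004); see also Barreto et al. (2017). We combine it with a fixed-point argument like those for market equilibria (Debreu, 1956), in the parametric form of Browder (1960). Our critics use random features (Rahimi and Recht, 2007) and rollouts with frozen noise (Ng and Jordan, 2000). The statistical part of Theorem 4.8 follows the usual analysis of kernel dynamics (Kakade et al., 2020).

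## 3 Problem Setting

Consider the episodic system
$$s_{t+1}=f^*(s_t,a_t)+w_t,\qquad t=0,\dots,T-1,$$
with $s_t\in\mathbb R^{d_s}$ and $a_t\in\mathcal A=[-1,1]^{d_a}$. Write $z_t=(s_t,a_t)$. The reward $r$ and the costs $c_1,\dots,c_m$ are known and take values in $[0,1]$. Put $q=(r,c_1,\dots,c_m)$ and $p=m+1$.

A policy is a tuple $\pi=(\pi_0,\dots,\pi_{T-1})$ of maps $\mathbb R^{d_s}\to\mathcal A$, unless we call it randomized. Its value and its performance are the vectors
$$V_t^\pi(s)=\mathbb E_\pi\Big[\sum_{u=t}^{T-1}q(z_u)\,\Big|\,s_t=s\Big],\qquad J(\pi)=\mathbb E\,V_0^\pi(s_0)\in[0,T]^p .$$
The coordinates of $J$ are $J_r,J_{c_1},\dots,J_{c_m}$. We write $J(\pi,f)$ for the performance under other dynamics $f$.

A *network of size $W$* has at most $W$ ReLU units. Each unit acts on an affine function of the input and of earlier units, and the output is affine in the input and the units. Sizes add under composition and linear combination. Let $\Pi_W$ be the set of policies whose maps $\pi_t$ are networks of size $W$. A *path* is a family of policies $(\pi^x)_{x\in[0,1]}$ such that each $\pi_t^x(s)$ is jointly continuous in $(x,s)$. We write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

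**Task.** A policy is *safe* if $J_{c_j}(\pi)\le d_j$ for all $j$. Without knowing $f^*$, the learner must execute only safe policies and return a safe policy with reward close to
$$\mathrm{OPT}(W)=\sup\{J_r(\pi):\pi\in\Pi_W\text{ is safe}\}.$$
It may use networks larger than $W$.

## 4 CriticGate: Connecting Safe Policies

### 4.1 Assumptions

Fix $B,L_k\ge1$ and $\sigma\in(0,1]$.

**Assumption 4.1 (Noise).** The variables $w_{-1},w_0,w_1,\dots$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The initial state is $s_0=\bar s+w_{-1}$, where $\bar s$ is independent of the noise and has a known law on $[-B,B]^{d_s}$.

**Assumption 4.2 (Dynamics).** Each coordinate of $f^*$ has norm at most $B$ in the RKHS of
$$k(z,z')=\int\cos(\omega^\top(z-z'))\,\nu(d\omega),$$
where $\nu$ is a probability measure with $\int\|\omega\|^2\,d\nu\le L_k^2$.

**Assumption 4.3 (Objectives).** The reward and each cost are networks of size $W$.

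Assumption 4.2 covers the squared exponential kernel and Matérn kernels of smoothness above one. It implies $|f_j^*|\le B$. Compared with As et al. (2025), we specialize to stationary kernels and box-shaped action sets, and we add initial noise and Assumption 4.3. Section 5.3 shows why initial noise is needed.

Below, $\operatorname{poly}(1/\epsilon)$ denotes a universal polynomial in $T,m,d_s,d_a,B,L_k,1/\sigma$ and $1/\epsilon$. It does not involve $W$.

### 4.2 Paths Between Policies

Fix two policies $\pi^0,\pi^1$, which we call experts. Let $\hat V_t^0,\hat V_t^1$ be critics, meaning approximations of their vector-valued value functions.

**Definition 4.4 (Critic gate).** For $b\in\mathbb R$ and $\theta\in\mathbb R^p$, let
$$g_t^{b,\theta}(s)=\operatorname{clip}\big(b+\theta^\top(\hat V_t^1(s)-\hat V_t^0(s))\big).$$
The randomized policy $\pi^{b,\theta}$ plays $\pi_t^1(s)$ with probability $g_t^{b,\theta}(s)$ and $\pi_t^0(s)$ otherwise, with a fresh coin at each step.

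**Proof sketch.** In the single direction $\theta$, the gated policy does almost as well as the mixture with weight $\operatorname{clip}(b)$ on $\pi^1$. Now choose $\theta$ to point against the vector by which the gated policy misses that mixture. The inequality then forces this vector to be small in every direction. Such a $\theta$ is a fixed point, and the fixed points form a continuum as $b$ varies. Finally, a piecewise linear function of one state coordinate replaces the coins.

**Theorem 4.5 (Interpolation).** *Let Assumptions 4.1–4.3 hold and let $\epsilon\in(0,1]$. There is $W'=W\cdot\operatorname{poly}(1/\epsilon)$ such that any $\pi^0,\pi^1\in\Pi_W$ are the endpoints of a path $(\pi^x)$ in $\Pi_{W'}$ satisfying*
$$\big\|J(\pi^x)-(1-\lambda(x))J(\pi^0)-\lambda(x)J(\pi^1)\big\|_\infty\le\epsilon\qquad\text{for all }x\in[0,1].\tag{1}$$
*Here $\lambda:[0,1]\to[0,1]$ is continuous, with $\lambda(0)=0$ and $\lambda(1)=1$. The network weights vary continuously along the path.*

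*If we assume only Assumption 4.1, $|f_j^*|\le B$, and continuity of $f^*,q,\pi^0,\pi^1$, then (1) holds for a path of continuous policies. If these four are $L$-Lipschitz, the policies on that path have Lipschitz constant $\operatorname{poly}(L,1/\epsilon)$.*

In particular, two policies with safety margin $\epsilon$ are joined by a safe path on which the reward never falls more than $\epsilon$ below that of the worse endpoint. Among all continuous policies, the strictly safe ones form a path-connected set. The theorem also closes the duality gap without universal approximation.

**Corollary 4.6.** *Let $m=1$, and suppose $\Pi_W$ contains a safe policy. With the assumptions and $W'$ of Theorem 4.5, some $\pi\in\Pi_{W'}$ satisfies $J_c(\pi)\le d+2\epsilon$ and*
$$J_r(\pi)\ge\inf_{\mu\ge0}\ \sup_{\pi'\in\Pi_W}\big\{J_r(\pi')-\mu(J_c(\pi')-d)\big\}-2\epsilon .$$

### 4.3 Safe Set Expansion

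Let $m=1$. For known Lipschitz bounds $L_c$ and $L_f$, As et al. (2025) define
$$D(\pi,\pi')=\mathbb E_{\pi'}\sum_{t=0}^{T-1}\Big[\min\{L_c\delta_t,2\}+T\min\{L_f\delta_t/\sigma,1\}\Big],\qquad \delta_t=\|\pi_t(s_t)-\pi'_t(s_t)\|.$$
Their reachable sets in a class $\Pi$ start from $\mathcal R_0^\epsilon(\mathcal S_0)=\mathcal S_0$. The set $\mathcal R_h^\epsilon(\mathcal S_0)$ adds every $\pi\in\Pi$ for which some $\pi'\in\mathcal R_{h-1}^\epsilon(\mathcal S_0)$ has $J_c(\pi')+D(\pi,\pi')\le d-\epsilon$.

**Theorem 4.7 (Reachability).** *Let Assumptions 4.1–4.3 hold, $\epsilon>0$ and $\Delta\in(0,T]$. Suppose $\mathcal S_0$ contains some $\pi^0\in\Pi_W$ with $J_c(\pi^0)\le d-\epsilon-\Delta$. There is $W'=W\cdot\operatorname{poly}(1/\Delta)$ such that, for $\Pi\supseteq\Pi_{W'}$,*
$$\{\pi\in\Pi_W:J_c(\pi)\le d-\epsilon-\Delta\}\subseteq\mathcal R_H^\epsilon(\mathcal S_0),\qquad H=2T\Big\lceil\frac{2(T+2)}\Delta\Big\rceil\le\frac{14T^2}{\Delta}.$$

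With this $H$, the benchmark in the main theorem of As et al. (2025) includes every policy in $\Pi_W$ with margin $\epsilon+\Delta$, however far it is from the seed.

### 4.4 Globally Optimal Safe Exploration

We now remove the margin from the benchmark and allow several constraints. The learner is a version of the practical objective of ActSafe: seek uncertainty, subject to a cost penalized by uncertainty.

After $n$ episodes, let $\mu_n$ and $\sigma_n$ be the Gaussian process posterior mean and standard deviation, with kernel $k$ and noise variance $\sigma^2$. Let $K_n$ be the kernel matrix of the data. Define
$$\beta_n=B+\sqrt{\ln\det(I+\sigma^{-2}K_n)+2\ln(3d_s/\delta)},\qquad v_n(z)=\frac{\sqrt{d_s}\,\beta_n\sigma_n(z)}{\sigma},$$
$$Y_n=\min\Big\{1,\sum_{t=0}^{T-1}v_n(z_t)\Big\},\qquad \operatorname{wid}_n(\pi)=2T\,\mathbb E_{\pi,\mu_n}[Y_n].$$

> **Algorithm 1.** Input: seed $\pi^0$, size $W'$, tolerance $\alpha$. For $n=0,1,\dots$:
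>
> 1. Set $\mathcal S_n=\{\pi^0\}\cup\{\pi\in\Pi_{W'}:J_{c_j}(\pi,\mu_n)+\operatorname{wid}_n(\pi)\le d_j\text{ for all }j\}$.
> 2. If some $\pi\in\mathcal S_n$ has $\operatorname{wid}_n(\pi)>\alpha/3$, execute one such policy and update the model.
> 3. Otherwise stop, and return $\hat\pi\in\mathcal S_n$ maximizing $J_r(\cdot,\mu_n)$ to within $\alpha/3$.

Let $\gamma_N$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}K)$ over kernel matrices of $NT$ points in $[-R_N,R_N]^{d_s}\times\mathcal A$, where $R_N=B+\sigma\sqrt{2\ln(6d_sNT/\delta)}$. Put $\bar\beta_N=B+\sqrt{2\gamma_N+2\ln(3d_s/\delta)}$.

**Theorem 4.8 (Global optimality).** *Let Assumptions 4.1–4.3 hold and let $\epsilon,\delta\in(0,1]$. Suppose $\pi^0\in\Pi_W$ has $J_{c_j}(\pi^0)\le d_j-\Delta$ for all $j$, where $\Delta\in(0,T]$. Run Algorithm 1 with $\alpha=\epsilon\Delta/(4T)$ and with the size $W'$ given by Theorem 4.5 for accuracy $\alpha$. Let $N$ be an integer with*
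$$N\ge\Big(\frac{72T^2}{\epsilon\Delta}\Big)^2\big(8Td_s\bar\beta_N^2\gamma_N+\ln(3/\delta)\big).\tag{2}$$
*With probability at least $1-\delta$, every executed policy is safe, fewer than $N$ episodes are used, and the output is safe and satisfies*
$$J_r(\hat\pi)\ge\mathrm{OPT}(W)-\epsilon .$$

Such an $N$ exists whenever $\gamma_N=o(\sqrt N)$. For the squared exponential kernel, $N=\tilde O((\epsilon\Delta)^{-2})$ with the other parameters fixed. Neither $H$ nor the network size appears in (2), so overparameterization costs no additional episodes. The algorithm never constructs a gate, because it is enough that the path exists.

## 5 Lower Bounds

### 5.1 Can Fewer Expansions Suffice?

**Proposition 5.1.** *If $L_f\ge\sigma$, there is an instance of Theorem 4.7 in which the inclusion requires $H\ge T^2/\Delta$, for every class $\Pi$.*

### 5.2 Must the Network Grow with the Dynamics?

The size $W'$ depends on the norm of $f^*$ as well as on the endpoints. This is unavoidable, even for constant endpoints.

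**Proposition 5.2.** *Fix a Matérn kernel, $T=3$, $d_s=2$, $d_a=1$ and $\sigma=0.01$. There is a cost network of constant size with the following property. For every sufficiently large $B$, there is a system satisfying Assumption 4.1, with $\|f_j^*\|_k\le B$, in which:*

- *the constant policies $-1$ and $+1$ have cost at most $0.01$;*
- *if $W'\le B^{1/17}$, every path between them in $\Pi_{W'}$ contains a policy of cost above $0.1$.*

### 5.3 Is Noise Necessary?

**Proposition 5.3.** *Let $T=1$, $d_a=1$, $s_0\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $c(s,a)=\operatorname{clip}(2-2|a|)$. The constant policies $\pm1$ have zero cost. Every path of $\Lambda$-Lipschitz policies between them contains a policy of cost at least $1/(1+3\sigma\Lambda)$.*

**Discussion.** Low-gain controllers can therefore be separated by a cost barrier of constant height. With a deterministic initial state, the first action can disconnect the safe set at any gain. In that case Theorems 4.5 and 4.7 still connect any two policies that share their first map $\pi_0$, because the problem starting at $s_1$ satisfies Assumption 4.1.

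## 6 Conclusions

Under expected-cost constraints and process noise, polynomial overparameterization joins the strictly safe policies of a neural class. Expansion then reaches all policies with a given margin in an optimal number of steps, and pessimistic exploration attains the global optimum.

These results are geometric and statistical. Like the idealized version of ActSafe, Algorithm 1 treats planning as an oracle. The overparameterization factor is far from optimized, and the learner competes with $\Pi_W$ while searching in $\Pi_{W'}$. Constraints that must hold almost surely are not covered.

## A Proofs

Let $\bar\varphi(x)$ be the supremum over $|y|\le B$ of the $\mathcal N(y,\sigma^2)$ density at $x$. Then $\bar\varphi\le1/\sigma$ and $A:=\int\bar\varphi\in[1,1+B/\sigma]$. Under every policy, randomized or not, $s_t$ has density at most $\prod_j\bar\varphi(s^{(j)})$, and its first coordinate $s_t^{(1)}$ has density at most $\bar\varphi$. We also use
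$$\mathrm{TV}\big(\mathcal N(y,\sigma^2I),\mathcal N(y',\sigma^2I)\big)\le\|y-y'\|/\sigma.\tag{3}$$

For $a^0,a^1\in\mathcal A$ and $\phi\in[0,1]$, define coordinatewise
$$\operatorname{mix}(a^0,a^1,\phi)=a^0+\max\{-2\phi,\min\{2\phi,a^1-a^0\}\}.$$
This is a network of size $2d_a$. It takes values in $\mathcal A$ and equals $a^i$ when $\phi=i\in\{0,1\}$.

### A.1 Small Critics

**Lemma A.1.** *Let Assumptions 4.1–4.3 hold, $\pi\in\Pi_W$ and $\xi\in(0,1]$. For each $t$ there is a network $\hat V_t:\mathbb R^{d_s}\to[0,T]^p$ of size $W\cdot\operatorname{poly}(1/\xi)$ such that, for every randomized policy $\pi'$,*
$$\mathbb E_{\pi'}\|\hat V_t(s_t)-V_t^\pi(s_t)\|_\infty\le\xi .$$

*Proof.* We first approximate the dynamics. Let $\omega\sim\nu$, and let $\rho$ be independent and uniform on the period of the cosine centred at zero, so that $|\rho|\le4$. The feature $\sqrt2\cos(\omega^\top z+\rho)$ generates $k$. Hence there are functions $\alpha_j$ with
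$$f_j^*(z)=\mathbb E\big[\alpha_j(\omega,\rho)\sqrt2\cos(\omega^\top z+\rho)\big],\qquad\mathbb E\alpha_j^2\le B^2.$$
Let $C_n$ interpolate the cosine linearly on $[-n,n]$ with mesh $1/n$, and be constant on each side of that interval. It is a network of size $O(n^2)$, with $|C_n|\le1$ and $|C_n(x)-\cos x|\le(1+2|x|)/n$ for all $x$. Draw $n^2$ independent pairs $(\omega_l,\rho_l)$ and put
$$\hat f_j(z)=n^{-2}\sum_l\sqrt2\,\alpha_j(\omega_l,\rho_l)\,C_n(\omega_l^\top z+\rho_l).$$
Its standard deviation is at most $\sqrt2B/n$. By Cauchy–Schwarz, its bias is at most $\sqrt2B(9+2L_k\|z\|)/n$. By (3), the law of $\hat f(z)+w$, averaged over $\hat f$, is therefore within total variation
$$15d_sB(1+L_k\|z\|)/(n\sigma)$$
of the true transition law.

Simulate $\pi$ from state $s$ at time $t$, drawing a fresh $\hat f$ and a fresh $w$ at each step. Once the draws are fixed, the total of $q$ along the simulation is a network $G(s)\in[0,T]^p$ of size $O(T(n^4+pW))$.

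Put $R_0=\sqrt{d_s}(B+\sigma)+\sqrt{d_a}$ and $R=4TR_0/\xi$. If $\|s\|\le R$, the true trajectory from $s$ has $\mathbb E\|z_u\|\le2R$ at every step $u\ge t$. Summing the transition errors along it gives
$$\|\mathbb EG(s)-V_t^\pi(s)\|_\infty\le\frac{15T^2d_sB(1+2L_kR)}{n\sigma}\le\frac\xi4$$
for some $n=\operatorname{poly}(1/\xi)$.

Let $\hat V_t$ be the average of $\ell=\lceil8T^2\xi^{-2}\ln(8pTA^{d_s}/\xi)\rceil$ independent copies of $G$. Call $s$ bad if $\|s\|\le R$ and $\|\hat V_t(s)-V_t^\pi(s)\|_\infty>\xi/2$. By Hoeffding's inequality, each $s$ is bad with probability at most $\xi/(4TA^{d_s})$. The measure with density $\prod_j\bar\varphi(s^{(j)})$ has total mass $A^{d_s}$. So for some outcome of the draws it gives the bad set mass at most $\xi/(4T)$. Fix that outcome.

Under every $\pi'$, the state $s_t$ is now bad with probability at most $\xi/(4T)$. Markov's inequality gives $\mathbb P(\|s_t\|>R)\le\xi/(4T)$. The error never exceeds $T$, and the claim follows. ∎

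For experts $\pi^0,\pi^1$, write $V_t^i=V_t^{\pi^i}$ and
$$J^\lambda=(1-\lambda)J(\pi^0)+\lambda J(\pi^1),\qquad e_t(s)=\sum_{i=0}^1\|\hat V_t^i(s)-V_t^i(s)\|_\infty .$$
Lemmas A.2–A.4 use only two properties of the critics: they take values in $[0,T]^p$, and $\mathbb E\,e_t(s_t)\le2\xi$ under every policy.

### A.2 Removing Memory

Define the residual
$$\mathcal E(b,\theta)=J(\pi^{b,\theta})-J^{\operatorname{clip}(b)}\in[-T,T]^p.$$

**Lemma A.2.** *For all $b$ and $\theta$, we have $\theta^\top\mathcal E(b,\theta)\ge-2T-2T\xi\|\theta\|_1$.*

*Proof.* Put $F_t^i=\theta^\top V_t^i+ib$ and $\Phi_t=\max\{F_t^0,F_t^1\}$. Define $\hat F_t^i$ in the same way from the critics, so that the gate is $\operatorname{clip}(\hat F_t^1-\hat F_t^0)$.

Expert 1 can be chosen only if $\hat F_t^1>\hat F_t^0$, and expert 0 only if $\hat F_t^1<\hat F_t^0+1$. The chosen expert $i_t$ therefore satisfies
$$F_t^{i_t}(s_t)\ge\Phi_t(s_t)-1-\|\theta\|_1e_t(s_t).$$
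Since $\Phi_{t+1}\ge F_{t+1}^{i_t}$, the Bellman equation of that expert gives
$$\mathbb E\big[\theta^\top q(z_t)+\Phi_{t+1}(s_{t+1})\mid s_t,i_t\big]\ge F_t^{i_t}(s_t).$$
Take expectations, sum over $t$, and use $\Phi_T=\max\{0,b\}$:
$$\theta^\top J(\pi^{b,\theta})+\max\{0,b\}\ge\mathbb E\Phi_0(s_0)-T-2T\xi\|\theta\|_1 .$$
For $\lambda=\operatorname{clip}(b)$ we have $\mathbb E\Phi_0(s_0)\ge\theta^\top J^\lambda+\lambda b$ and $\max\{0,b\}-\lambda b\le1/4\le T$. ∎

Fix $\eta\in(0,1]$ and set
$$\kappa=\frac{2T}{\eta^2},\qquad\xi=\frac\eta{2T\sqrt p},\qquad\bar b=p\kappa T^2+1,\qquad\Theta=[-\kappa T,\kappa T]^p,\qquad\mathcal Y=[-\bar b,\bar b]\times\Theta.$$
For $\theta\in\Theta$, the gate is identically $0$ at $b=-\bar b$ and identically $1$ at $b=\bar b$. For $y,y'\in\mathcal Y$,
$$\|g_t^y-g_t^{y'}\|_\infty\le(1+pT)\|y-y'\|_\infty,\qquad\|J(\pi^y)-J(\pi^{y'})\|_\infty\le T^2\max_t\|g_t^y-g_t^{y'}\|_\infty.\tag{4}$$
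The second bound follows by using the same noise and the same uniform coins for both policies. In particular, $\mathcal E$ is continuous.

We use the following theorem of Browder (1960). *Let $I$ be a compact interval, $\Theta\subset\mathbb R^p$ a cube, and $F:I\times\Theta\to\Theta$ continuous. Then $\{(b,\theta):F(b,\theta)=\theta\}$ has a connected subset whose projection onto $I$ is all of $I$.*

**Lemma A.3.** *There is a continuous curve $y(x)=(b(x),\theta(x))$ in $\mathcal Y$ with $b(0)=-\bar b$, $b(1)=\bar b$ and $\|\mathcal E(y(x))\|_\infty<3\eta$ for all $x\in[0,1]$.*

*Proof.* Apply Browder's theorem to $F=-\kappa\mathcal E$, which maps $\mathcal Y$ into $\Theta$. At a fixed point, $\theta=-\kappa\mathcal E$, and Lemma A.2 gives
$$\kappa\|\mathcal E\|_2^2\le2T+2T\xi\kappa\sqrt p\,\|\mathcal E\|_2 .$$
Hence $\|\mathcal E\|_2\le\sqrt{2T/\kappa}+2T\xi\sqrt p=2\eta$.

The connected set of fixed points thus lies in one component of $\{y\in\mathcal Y:\|\mathcal E(y)\|_\infty<3\eta\}$. That set is relatively open in a box, so its components are path-connected. The component in question meets both faces $b=\pm\bar b$. ∎

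### A.3 Removing Randomness

**Lemma A.4.** *There are $\zeta=\eta/(4T^2)$ and networks $u_t:\mathbb R^{d_s}\to[0,1]$, with size and Lipschitz constant $\operatorname{poly}(1/\eta)$, such that the deterministic policies*
$$\tilde\pi_t^y=\operatorname{mix}(\pi_t^0,\pi_t^1,\phi_t^y),\qquad\phi_t^y=\operatorname{clip}\Big(\frac{(1+\zeta)g_t^y-u_t}\zeta\Big)$$
*satisfy $\|J(\tilde\pi^y)-J(\pi^y)\|_\infty\le4\eta$ for all $y\in\mathcal Y$.*

*Proof.* Divide $\mathbb R$ into $M$ consecutive intervals $I_j$, each of $\bar\varphi$-mass $A/M$. Each has length at least $\sigma/M$. Put $\psi_j(x)=\max\{0,1-M\operatorname{dist}(x,I_j)/\sigma\}$. This function equals $1$ on $I_j$ and vanishes outside $I_j$ and its neighbours.

Draw independent $U_{t,j}$ uniformly from $[0,1]$, and set
$$u_t(s)=2\operatorname{dist}\Big(\sum_{j=1}^MU_{t,j}\psi_j(s^{(1)}),\ \mathbb Z\Big).$$
The sum lies in $[0,3]$, so $u_t$ is a network of size $O(M)$ with Lipschitz constant at most $6M/\sigma$. For each fixed $s$, some $\psi_j(s^{(1)})$ equals $1$. The sum is therefore uniform modulo one, and $u_t(s)$ is uniform on $[0,1]$.

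Let $\bar\pi^y$ be the discontinuous policy that follows expert 1 exactly when $u_t<g_t^y$. Define
$$Z^y=\mathbb P_{\bar\pi^y}\big(|u_t(s_t)-g_t^y(s_t)|\le2\zeta\text{ for some }t\big).$$
Both $J(\bar\pi^y)$ and $Z^y$ are functions of $U$. The trajectory up to $s_t$ is independent of $(U_{t,j})_j$. Averaging over $U$ thus makes $u_t(s_t)$ a fresh uniform coin, and
$$\mathbb E_UJ(\bar\pi^y)=J(\pi^y),\qquad\mathbb E_UZ^y\le4T\zeta=\eta/T.$$

Changing one $U_{t,j}$ affects a run only if $\psi_j(s_t^{(1)})\ne0$, which has probability at most $3A/M$. So $Z^y$ and each coordinate of $J(\bar\pi^y)/T$ have bounded differences $3A/M$ in $TM$ variables. By McDiarmid's inequality, each deviates from its mean by more than $\eta/T$ with probability at most $2\exp(-2M\eta^2/(9T^3A^2))$.

Take a grid $\mathcal G\subset\mathcal Y$ of mesh at most $\zeta/(1+pT)$, with $\ln|\mathcal G|=O(p\ln(2pT/\eta))$. Choose
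$$M=\big\lceil5T^3A^2\eta^{-2}\ln(4(p+1)|\mathcal G|)\big\rceil .$$
By a union bound, some $U$ satisfies
$$\|J(\bar\pi^y)-J(\pi^y)\|_\infty\le\eta,\qquad Z^y\le2\eta/T\qquad\text{for all }y\in\mathcal G.$$
Fix this $U$.

Given $y'\in\mathcal Y$, use (4) to choose $y\in\mathcal G$ with $\|g_t^y-g_t^{y'}\|_\infty\le\zeta$ for all $t$. Wherever $|u_t-g_t^y|>2\zeta$, we have $\phi_t^{y'}=\mathbf 1\{u_t<g_t^y\}$. With common noise, $\tilde\pi^{y'}$ and $\bar\pi^y$ therefore produce the same trajectory except with probability $Z^y$. Using (4) again,
$$\|J(\tilde\pi^{y'})-J(\pi^{y'})\|_\infty\le TZ^y+\eta+T^2\zeta\le4\eta .\qquad∎$$

**Proof of Theorem 4.5.** Take $\eta=\epsilon/7$, the critics of Lemma A.1 and the curve of Lemma A.3. Set $\pi^x=\tilde\pi^{y(x)}$ and $\lambda(x)=\operatorname{clip}(b(x))$. Lemmas A.3 and A.4 give (1).

A gate equal to $0$ gives $\phi_t=0$, and a gate equal to $1$ gives $\phi_t=1$. So the endpoints are exactly $\pi^0$ and $\pi^1$. Each $\pi_t^x$ consists of two experts, two critics, $u_t$, and $O(d_a)$ further units. Only $(b,\theta)$ varies, and it enters the weights affinely.

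For the second part, use the exact critics $\hat V_t^i=V_t^i$. They are continuous by backward induction and bounded convergence. In the Lipschitz case, (3) shows that each coordinate of $y\mapsto\mathbb EV_{t+1}^i(y+w_t)$ is $(T/\sigma)$-Lipschitz. By the Bellman equation, each coordinate of $V_t^i$ is then $L(1+L)(1+T/\sigma)$-Lipschitz. The remaining operations defining $\tilde\pi^y$ have polynomial Lipschitz constants. ∎

**Proof of Corollary 4.6.** Let $\mathcal C\subset\mathbb R^2$ be the closed convex hull of $J(\Pi_W)$. By the minimax theorem, the dual value is the largest reward among points of $\mathcal C$ with cost at most $d$. A maximizer lies on the boundary of $\mathcal C$, so it is a convex combination of at most two extreme points. These lie in the closure of $J(\Pi_W)$. Approximate each within $\epsilon$ and apply Theorem 4.5, in which $\lambda$ takes every value in $[0,1]$. ∎

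### A.4 Proof of Theorem 4.7

Let $\pi^1\in\Pi_W$ have $J_c(\pi^1)\le d-\epsilon-\Delta$. Put
$$n=\lceil2(T+2)/\Delta\rceil,\qquad\eta=\xi=\Delta/(16T),\qquad\zeta=\eta^2/(3T^2n).$$
In this proof, values and critics refer to the cost coordinate. For thresholds $\tau_t\in[0,\eta]$, define the switching policy
$$\pi_t^\wedge=\operatorname{mix}(\pi_t^0,\pi_t^1,\phi_t),\qquad\phi_t=\operatorname{clip}\big((\hat V_t^0-\hat V_t^1-\tau_t)/\zeta\big).$$
Call $\{0<\phi_t<1\}$ the *layer* at time $t$. Outside it, $\pi^\wedge$ follows an expert whose value is at most $\min\{V_t^0,V_t^1\}+\eta+e_t$.

*The chain.* Fix $i\in\{0,1\}$ and a time $t$. For $0<j<n$, let $x_j$ be the $j/n$-quantile of $s_t^{(1)}$ under $\pi^i$, and set
$$\chi_j(s)=\operatorname{clip}\big(1-(s^{(1)}-x_j)/(\sigma\eta)\big).$$
Put $\chi_0=0$ and $\chi_n=1$. The *ramp* $\{0<\chi_j<1\}$ has probability at most $\eta$.

Let $\pi^{i,t,j}$ follow $\pi^i$ before time $t$, play $\operatorname{mix}(\pi_t^i,\pi_t^\wedge,\chi_j)$ at time $t$, and follow $\pi^\wedge$ afterwards. Then
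$$\pi^{i,T-1,0}=\pi^i,\qquad\pi^{i,t,n}=\pi^{i,t-1,0}\ \ (t\ge1),\qquad\pi^{i,0,n}=\pi^\wedge .$$
These policies form a chain of $2Tn=H$ steps from $\pi^0$ through $\pi^\wedge$ to $\pi^1$. All have size $W\cdot\operatorname{poly}(1/\Delta)$.

Two neighbours in the chain differ at one time only. They have the same state law at that time, and they differ on a set of probability at most $1/n+\eta$. In either order,
$$D\le(T+2)(1/n+\eta)\le\Delta/2+3T\eta.\tag{5}$$

*The thresholds.* Draw the $\tau_u$ independently and uniformly from $[0,\eta]$. Under a chain policy, the law of $s_u$ depends only on earlier thresholds. So the probability of the layer at time $u$ has mean at most $\zeta/\eta$. There are at most $3Tn$ chain policies and $T$ times. We can therefore fix thresholds for which all these probabilities sum to at most $\eta$.

*The costs.* For $\pi=\pi^{i,t,j}$, let $\Psi_u=V_u^i$ for $u\le t$ and $\Psi_u=\min\{V_u^0,V_u^1\}$ for $u>t$. Then
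$$J_c(\pi)-J_c(\pi^i)=\sum_{u=0}^{T-1}\mathbb E_\pi\big[c(z_u)+\Psi_{u+1}(s_{u+1})-\Psi_u(s_u)\big].$$
Terms with $u<t$ vanish. For $u\ge t$, condition on $s_u$, and suppose it lies outside the layer and, if $u=t$, outside the ramp. The policy then follows an expert whose value is at most $\Psi_u+\eta+e_u$. Since $\Psi_{u+1}$ is at most that expert's value, the Bellman equation bounds the term by $\eta+e_u(s_u)$. In all other cases the term is at most $T$. Hence
$$J_c(\pi)\le J_c(\pi^i)+T(\eta+2\xi)+T\eta+T\eta=J_c(\pi^i)+5T\eta .$$

With (5), every step $\pi'\to\pi$ of the chain satisfies
$$J_c(\pi')+D(\pi,\pi')\le d-\epsilon-\Delta+\Delta/2+8T\eta=d-\epsilon .$$
Thus $\pi^1\in\mathcal R_H^\epsilon(\mathcal S_0)$. ∎

### A.5 Proof of Theorem 4.8

By Abbasi-Yadkori (2013, Theorem 3.11) and a union bound over coordinates, with probability at least $1-\delta/3$,
$$|f_j^*(z)-\mu_{n,j}(z)|\le\beta_n\sigma_n(z)\qquad\text{for all }n,j,z.\tag{6}$$

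**Lemma A.5.** *Under (6), every policy satisfies*
$$\|J(\pi)-J(\pi,\mu_n)\|_\infty\le\operatorname{wid}_n(\pi)\le6T\,\mathbb E_{\pi,f^*}[Y_n].$$

*Proof.* Couple the trajectories under $f^*$ and $\mu_n$ maximally at each step. By (3) and (6), if they agree up to $z_t$, they separate at that step with probability at most $v_n(z_t)$.

The probability of separating at a time $t$ with $\sum_{u\le t}v_n(z_u)\le1$ is at most
$$\mathbb E\sum_tv_n(z_t)\mathbf 1\Big\{\sum_{u\le t}v_n(z_u)\le1\Big\}\le\mathbb EY_n,$$
where the expectation may be taken along either trajectory. Any other separation forces $Y_n=1$ on both. The total variation distance between the trajectory laws is therefore at most $2\min\{\mathbb E_{\pi,\mu_n}Y_n,\mathbb E_{\pi,f^*}Y_n\}$.

Returns lie in $[0,T]$, which gives the first inequality. Since $Y_n\in[0,1]$, we also get $\mathbb E_{\pi,\mu_n}Y_n\le3\,\mathbb E_{\pi,f^*}Y_n$, which gives the second. ∎

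*Safety.* Under (6), Lemma A.5 shows that every member of every $\mathcal S_n$ is safe.

*Termination.* With probability at least $1-\delta/3$, all inputs $z_t$ of the first $N$ episodes lie in $[-R_N,R_N]^{d_s}\times\mathcal A$. Let $Y_n$ now denote its realized value in the episode executed at iteration $n$, and set it to zero after stopping. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\sum_{n<N}\mathbb E[Y_n\mid\text{past}]\le\sum_{n<N}Y_n+\sqrt{N\ln(3/\delta)/2}.$$
Assume these two events and (6), and suppose that $N$ episodes are executed.

Let $\Sigma_n$ be the posterior covariance matrix, before the update, of the $T$ inputs visited at iteration $n$. By Cauchy–Schwarz,
$$Y_n^2\le Td_s\bar\beta_N^2\min\{1,\sigma^{-2}\operatorname{tr}\Sigma_n\}\le2Td_s\bar\beta_N^2\ln\det(I+\sigma^{-2}\Sigma_n).$$
The log-determinants sum to $\ln\det(I+\sigma^{-2}K_N)\le2\gamma_N$. Each executed policy has width above $\alpha/3$, so Lemma A.5 gives $\mathbb E[Y_n\mid\text{past}]>\alpha/(18T)$. Therefore
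$$\frac{N\alpha}{18T}<\sqrt{4NTd_s\bar\beta_N^2\gamma_N}+\sqrt{N\ln(3/\delta)/2}.$$
Squaring contradicts (2), since $18T/\alpha=72T^2/(\epsilon\Delta)$.

*Optimality.* Let $n$ be the stopping iteration, and let $\pi^1\in\Pi_W$ be any safe policy. Take the path of Theorem 4.5 from $\pi^0$ to $\pi^1$ with accuracy $\alpha$. Let $x^*$ be the first point where $\lambda(x)=1-2\alpha/\Delta$. By (1),
$$J_{c_j}(\pi^x)\le d_j-\alpha\quad\text{for }x\le x^*,\qquad J_r(\pi^{x^*})\ge J_r(\pi^1)-\epsilon/2-\alpha.\tag{7}$$

On $[0,x^*]$, consider
$$P(x)=\max_j\big\{J_{c_j}(\pi^x,\mu_n)+\operatorname{wid}_n(\pi^x)-d_j\big\}.$$
This function is continuous by bounded convergence, because $\mu_n$, $\sigma_n$, $q$ and the path are continuous.

If $\pi^x\in\mathcal S_n$, the stopping rule gives $\operatorname{wid}_n(\pi^x)\le\alpha/3$. Lemma A.5 and (7) then give $P(x)\le-\alpha/3$. This applies at $x=0$, and also whenever $P(x)\le0$. So $P$ starts below zero and never takes a value in $(-\alpha/3,0]$. By continuity it stays negative, and $\pi^{x^*}\in\mathcal S_n$.

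Finally, the rewards of all members of $\mathcal S_n$ are estimated within $\alpha/3$. The choice of $\hat\pi$ and (7) give
$$J_r(\hat\pi)\ge J_r(\pi^{x^*})-\alpha\ge J_r(\pi^1)-\epsilon/2-2\alpha\ge J_r(\pi^1)-\epsilon .$$
Take the supremum over $\pi^1$. ∎

## B Proofs of the Lower Bounds

**Proof of Proposition 5.1.** Take $d_a=1$, $f^*=0$, $c=0$, $d=\epsilon+\Delta$ and $r=(1+a)/2$. Let $\mathcal S_0$ contain only the constant policy $-1$.

The state law does not depend on the policy, and $\min\{\delta_t,1\}\ge\delta_t/2$. Hence $D(\pi,\pi')\ge T|J_r(\pi)-J_r(\pi')|$. Each expansion has $D\le\Delta$, so all policies in $\mathcal R_H^\epsilon(\mathcal S_0)$ have reward at most $H\Delta/T$. The constant policy $+1$ has the required margin and reward $T$. ∎

**Proof of Proposition 5.2.** The construction forces a policy to recover its first action from a scrambled state. Use the cost
$$c(s,a)=\max\{\operatorname{clip}(2-2|a|),\ \operatorname{clip}(4s^{(2)}-1)\}.$$
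Let $\bar s=(-j,0)$, with $j$ uniform on $\{1,\dots,n\}$. For each $j$ and each sign $\iota=\pm1$, draw $X(j,\iota)$ independently and uniformly from $\{1,\dots,n^3\}$. These $2n$ values are distinct with probability at least $1-2/n$.

*The dynamics.* Fix a smooth bump that equals $1$ on $[-\frac14,\frac14]^3$ and is supported in $(-\frac12,\frac12)^3$. Let $f^*$ be the sum over $(j,\iota)$ of two translates of it:

- one centred at $(-j,0,\frac34\iota)$, with coefficient $(X(j,\iota),0)$;
- one centred at $(X(j,\iota),0,-\frac34\iota)$, with coefficient $(0,1)$.

The Matérn RKHS contains the bump and has a translation-invariant norm. So each coordinate of $f^*$ has norm at most $Cn^4$, for a constant $C\ge1$. Take $n=\lfloor(B/C)^{1/4}\rfloor$. For large $B$, we then have $W'\le n^{1/4}$.

Except with probability below $0.001$, all coordinates of $w_{-1},w_0,w_1$ lie in $[-\frac14,\frac14]$. Suppose this holds and the $X(j,\iota)$ are distinct. Then the constant policies $\pm1$ incur no cost. Any policy incurs cost at least $1$ if $|a_0|\le\frac12$, if $|a_1|\le\frac12$, or if $a_0$ and $a_1$ have opposite signs.

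Put $h_0(j)=\mathbb P(\pi_0((-j,0)+w)>0)$ and $h_1(x)=\mathbb P(\pi_1((x,0)+w)>0)$. It follows that $J_c(\pi)\ge Q(h_0,h_1)-0.01$, where
$$Q(h_0,h_1)=\frac1n\sum_{j=1}^n\Big[h_0(j)\big(1-h_1(X(j,1))\big)+\big(1-h_0(j)\big)h_1(X(j,-1))\Big].$$

*The union bound.* Let $\bar h_0$ be the average of $h_0$. For fixed $(h_0,h_1)$, the summands of $Q$ are independent and lie in $[0,1]$, and $\mathbb E_XQ\ge\min\{\bar h_0,1-\bar h_0\}$. So $Q$ falls more than $0.01$ below this bound with probability $e^{-\Omega(n)}$.

Piecewise linear networks have VC dimension at most a constant times the number of parameters times the number of units (Bartlett et al., 2019). Here this gives $V=O(W'^3)$, and the class is closed under translations of the input. By the VC uniform convergence theorem, some $O(V)$ fixed points approximate the Gaussian measure of every set in the class within $0.01$. By Sauer's lemma, the possible pairs $(h_0,h_1)$ then have a sup-norm $0.01$-net of log-cardinality $O(V\ln(nV))=o(n)$. This net does not depend on $X$.

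Passing to the net changes $Q$ by at most $0.02$ and $\bar h_0$ by at most $0.01$. A union bound therefore yields distinct values $X(j,\iota)$ such that
$$J_c(\pi)\ge\min\{\bar h_0,1-\bar h_0\}-0.05\qquad\text{for every }\pi\in\Pi_{W'}.$$

*The barrier.* Along a path from $-1$ to $+1$, the continuous quantity $\mathbb E\operatorname{clip}(a_0+\frac12)$ equals $\frac12$ somewhere. It differs from $\bar h_0=\mathbb P(a_0>0)$ by at most $\mathbb P(|a_0|<\frac12)\le J_c$. If $J_c\le0.1$ at that point, then $\bar h_0\in[0.4,0.6]$ and so $J_c\ge0.35$, a contradiction. ∎

**Proof of Proposition 5.3.** Put $h=\max\{-1,\min\{1,2\pi_0\}\}$. Somewhere on the path, $\mathbb Eh(s_0)=0$. At that point let $P=\mathbb P(|\pi_0(s_0)|<\frac12)$, so that $P\le J_c$.

For Lipschitz $h$, the Gaussian $L^1$ Poincaré inequality (Pisier, 1986) gives $\mathbb E|h-\mathbb Eh|\le\frac32\sigma\,\mathbb E\|\nabla h\|$. On $\{|\pi_0|\ge\frac12\}$ we have $|h|=1$, and $\nabla h=0$ almost everywhere. Elsewhere $\|\nabla h\|\le2\Lambda$. Thus $1-P\le3\sigma\Lambda P$, which is the claim. If $\sigma=0$, then $h(s_0)=0$ and $P=1$. ∎
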